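# Bravest Revision of Disjunctive and Normal Logic Programs: Lattices and Tight Lower Bounds

Claude

*Autonomous unpublished manuscript*

## Abstract

Schwind and Inoue arranged the rational extensions of a propositional revision operator to generalized logic programs in a Boolean lattice. They showed that, at the two ends of this lattice, model checking costs no more than in propositional logic. They left open the corresponding structure for disjunctive and normal programs. We determine it, over finite alphabets, and show that the complexity transfer breaks down.

The disjunctive extensions form a distributive lattice and the normal extensions form an upper bounded lattice. Neither description can be sharpened. In particular there is always a bravest extension.

Now let the propositional operator minimize an effective, strictly monotone cost of the set of changed atoms, as Dalal's operator does. Then credulous reasoning is $\Sigma^p_3$-hard for every disjunctive or normal extension that never drops a rule which another extension keeps. The bound is tight and holds for normal input programs, on which the bravest generalized extension stays in $\Delta^p_2$. Unless the polynomial hierarchy collapses, the revised answer sets have no polynomial-size program, even with disjunction and auxiliary atoms.

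For Dalal's operator and normal inputs, we also settle the case where only facts are protected. The best attainable complexity is $\Theta^p_2$, $\Sigma^p_2$ and $\Sigma^p_3$ for generalized, normal and disjunctive extensions, respectively.

## 1 Introduction

Revising a logic program $P$ by a program $Q$ means accepting $Q$ while giving up as little of $P$ as possible. Delgrande, Schaub, Tompits and Woltran (2013) transferred the AGM postulates (Alchourrón et al. 1985) to this setting by means of SE models (Turner 2003). Delgrande, Peppas and Woltran (2013) represented the resulting operators by preorders on SE interpretations.

Schwind and Inoue (2016) split such an operator into two parts. A propositional operator $\circ$ chooses the classical models of the result, and a second component decides which subsets of these models count against their stability. For generalized logic programs (GLPs) the second component is unconstrained, so the extensions of $\circ$ form a Boolean lattice. Its bottom is the *skeptical* operator and its top is the *brave* one. For the drastic and Dalal operators, both inherit the complexity of propositional model checking.

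Things are different when the result must be a disjunctive program (DLP) or a normal program (NLP). The skeptical operator is still available, but in case of conflict it merely adds constraints to $Q$. The brave operator is in general not available. Schwind and Inoue left the structure of the remaining operators as an open question (end of their Section 6).

We answer this question and measure the cost of doing better than the skeptical operator.

1. The DLP extensions of $\circ$ form a distributive lattice, and every finite distributive lattice occurs as a direct factor, already for Dalal's operator. The finite lattices that embed in lattices of NLP extensions are exactly the upper bounded ones. Hence no nontrivial lattice identity survives for normal programs.
2. Call an extension *conservative* if it keeps a rule of $P$ whenever some extension of $\circ$ within the same class does. For every effective cost-based $\circ$ (Definition 1), every conservative DLP or NLP extension has $\Sigma^p_3$-hard credulous reasoning. The bravest extension attains this bound.
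3. For Dalal's operator, protecting facts alone already makes credulous reasoning $\Sigma^p_2$-hard for NLP extensions and $\Sigma^p_3$-hard for DLP extensions. Both bounds are tight.

So restricting the language of the result raises the complexity of conservative revision. All our hard instances are pairs of normal programs.

Sections 2 and 3 recall the propositional and the logic programming background. Section 4 describes the lattices, Section 5 gives the lower bounds and compares them with earlier work, and Section 6 concludes. Quoted results are called theorems, and the propositions are proved in the appendix.

## 2 Belief revision in propositional logic

### 2.1 Formal preliminaries

Interpretations are subsets of a finite alphabet $\mathcal A$. We write $Y-a$ and $Y+a$ for removing and adding an atom, $\triangle$ for symmetric difference, and $[X,Z]$ for $\{Y\mid X\subseteq Y\subseteq Z\}$. In complexity statements an operator is a family with one member for each alphabet $\{a_1,\dots,a_n\}$, and the alphabet is listed in the input.

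### 2.2 Propositional revision operators

We describe a *KM revision operator* $\circ$ by its faithful assignment (Katsuno and Mendelzon 1991). Each formula $\phi$ has a total preorder $\le_\phi$ on interpretations, which depends only on $mod(\phi)$. The models of $\phi$, if there are any, form its lowest class, and $mod(\phi\circ\psi)=\min(mod(\psi),\le_\phi)$. Equivalent interpretations, written $Y\simeq_\phi Z$, are said to be *tied*.

**Definition 1 (Cost-based operator).** A *cost* is a map $g:2^{\mathcal A}\to\mathbb N$ with $g(\emptyset)=0$ and $g(S)<g(T)$ whenever $S\subsetneq T$. The operator $\circ_g$ orders interpretations by
$$d(Y,\phi)=\min\{g(Y\triangle M)\mid M\models\phi\},$$
with $d(Y,\phi)=0$ for inconsistent $\phi$. The cost is *effective* if the values of $g$, and a cheapest set of any given cardinality, can be computed in time polynomial in $|\mathcal A|$.

The cost $g(S)=|S|$ gives the operator $\circ_{Dal}$ of Dalal (1988). Every weighted Hamming distance with positive integer weights computable in polynomial time is effective. This includes the weights $2^i$, under which no two sets have the same cost.

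## 3 Belief revision in logic programming

### 3.1 Preliminaries on logic programming

A GLP is a finite set of rules $H^+;{\sim}H^-\leftarrow B^+,{\sim}B^-$. It is a DLP if always $H^-=\emptyset$, and an NLP if moreover $|H^+|\le1$. Constraints $\bot\leftarrow B^+,{\sim}B^-$ are thus normal, and every clause can be written as a constraint. A *fact* is a rule $f\leftarrow$.

The reduct $P^Z$ consists of the rules $H^+\leftarrow B^+$ such that $H^-\subseteq Z$ and $B^-\cap Z=\emptyset$. We put
$$SE(P)=\{(X,Z)\mid X\subseteq Z,\ Z\models P,\ X\models P^Z\}.$$
Then $Z$ is an answer set, $Z\in AS(P)$, if and only if $(Z,Z)$ is the only SE model with second component $Z$. We write $\subseteq_s$ and $\equiv_s$ for inclusion and equality of sets of SE models. A program is *consistent* if it has an SE model, or equivalently a classical model. Note that $SE(P\cup Q)=SE(P)\cap SE(Q)$.

**Theorem 1 (Eiter et al. 2005; Cabalar and Ferraris 2007).** A set $S$ of pairs $X\subseteq Z$ is the set of SE models of

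- a GLP if and only if $(X,Z)\in S$ implies $(Z,Z)\in S$;
- a DLP if and only if, in addition, $(X,Y),(Z,Z)\in S$ and $Y\subseteq Z$ imply $(X,Z)\in S$;
- an NLP if and only if, in addition to both, $(X,Z),(X',Z)\in S$ imply $(X\cap X',Z)\in S$.

### 3.2 Logic program revision operators

Let $\mathcal C$ be one of GLP, DLP and NLP. A *$\mathcal C$ revision operator* $\star$ maps pairs of $\mathcal C$ programs to $\mathcal C$ programs and satisfies, within $\mathcal C$:

- **(RA1)** $P\star Q\subseteq_s Q$.
- **(RA2)** If $P\cup Q$ is consistent, then $P\star Q\equiv_s P\cup Q$.
- **(RA3)** If $Q$ is consistent, so is $P\star Q$.
- **(RA4)** If $P\equiv_s P'$ and $Q\equiv_s Q'$, then $P\star Q\equiv_s P'\star Q'$.
- **(RA5)** $(P\star Q)\cup R\subseteq_s P\star(Q\cup R)$.
- **(RA6)** If $(P\star Q)\cup R$ is consistent, then $P\star(Q\cup R)\subseteq_s(P\star Q)\cup R$.

Operators whose results are always strongly equivalent are identified. Given a KM operator $\circ$, we obtain $\le_P$, $\simeq_P$ and $d(\cdot,P)$ by reading $P$ as a classical formula.

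**Definition 2 (Extension).** The set $\mathcal C(\circ)$ consists of the $\mathcal C$ revision operators with $mod(P\star Q)=\min(mod(Q),\le_P)$ for all $P,Q\in\mathcal C$. It is ordered by $\star_1\preceq\star_2$ if $AS(P\star_1Q)\subseteq AS(P\star_2Q)$ for all $P,Q\in\mathcal C$.

**Definition 3 (Selection).** A *$\mathcal C$ selection* $H$ for $\circ$ assigns to each $P\in\mathcal C$ and each $Z\not\models P$ a family $H_P(Z)\subseteq2^Z$ that contains $Z$ and depends on $P$ only through $SE(P)$. DLP selections must satisfy (F), and NLP selections must satisfy (F) and (G):

- **(F)** If $Y\subseteq Z$ and $Y\simeq_PZ$, then $H_P(Y)\subseteq H_P(Z)$.
- **(G)** $H_P(Z)$ is closed under intersection.

Selections are Schwind and Inoue's well-defined, complete and normal assignments, restricted to non-models. Like those assignments, they may depend on $P$. The next statement is their representation, in the form that we need.

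**Proposition 1 (after Schwind and Inoue).** The operators in $\mathcal C(\circ)$ correspond bijectively to the $\mathcal C$ selections. When $P\cup Q$ is inconsistent,
$$SE(P\star Q)=\{(X,Z)\in SE(Q)\mid Z\in\min(mod(Q),\le_P),\ X\in H_P(Z)\}.\tag{1}$$
Moreover, $\star_1\preceq\star_2$ if and only if $H^2_P(Z)\subseteq H^1_P(Z)$ for all $P$ and $Z\not\models P$.

The skeptical operator has $H_P(Z)=2^Z$ and is the least element in all three classes.

## 4 The lattices of DLP and NLP revision operators

### 4.1 The bravest operators

Let $T_P(Z)=\{Y\subseteq Z\mid Y\simeq_PZ\}$.

**Proposition 2.** For every KM operator $\circ$, the order $\mathcal C(\circ)$ is a lattice. Its greatest element $\star_{\mathcal C}$ has the selection
$$H^{GLP}_P(Z)=\{Z\},\qquad H^{DLP}_P(Z)=T_P(Z),\qquad H^{NLP}_P(Z)=\Big\{\textstyle\bigcap\mathcal Y\ \Big|\ \emptyset\ne\mathcal Y\subseteq T_P(Z)\Big\}.$$

We call $\star_{\mathcal C}$ the *bravest* operator. It has the most answer sets, and its results are logically the strongest.

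**Example 1.** Take $\circ_{Dal}$ and $P=\{p\leftarrow,\ q\leftarrow,\ \bot\leftarrow r\}$. The subsets of $pqr$ at distance $1$ from $P$ are $pqr$, $p$ and $q$. They form $H^{DLP}_P(pqr)$, and $H^{NLP}_P(pqr)$ also contains $\emptyset$. Let
$$Q=\{\bot\leftarrow{\sim}r,\ \ r\leftarrow p,\ \ r\leftarrow q,\ \ p\leftarrow r,\ \ q\leftarrow r\},$$
whose SE models are $(\emptyset,pqr)$ and $(pqr,pqr)$. The bravest DLP operator keeps both facts of $P$ and yields the answer set $pqr$. Every NLP extension of $\circ_{Dal}$ loses both facts and yields no answer set. If $r\leftarrow p$ is deleted from $Q$, then $(p,pqr)$ becomes an SE model, and no DLP extension yields an answer set either.

### 4.2 Which lattices occur

**Proposition 3.** For every KM operator $\circ$, the lattice $DLP(\circ)$ is distributive. Conversely, let $L$ be a finite distributive lattice. Over every sufficiently large alphabet and for every cost $g$, the lattice $L$ is a direct factor of $DLP(\circ_g)$.

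For normal programs we need a notion from the theory of free lattices. A finite lattice is *lower bounded* if it is the image of a finitely generated free lattice under a homomorphism in which the preimage of each element has a least member. *Upper bounded* is the dual notion.

For distinct join-irreducible elements $p,q$, write $p\mathrel{\mathsf D}q$ if some $x$ satisfies $p\le q\vee x$ and $p\not\le q_*\vee x$, where $q_*$ is the lower cover of $q$.

**Theorem 2 (Freese et al. 1995, Chapter 2; Repnitskii 1993; Adaricheva 1996; Day 1977).** For a finite lattice, the following are equivalent:

1. it is lower bounded;
2. its relation $\mathsf D$ has no cycle;
3. it embeds in the lattice $Sub(S)$ of meet-closed subsets of some finite meet-semilattice $S$.

No nontrivial lattice identity holds in all finite lower bounded lattices.

**Proposition 4.** For every KM operator $\circ$, the lattice $NLP(\circ)$ is upper bounded. Conversely, let $L$ be a finite upper bounded lattice. Over every sufficiently large alphabet and for every KM operator $\circ$, the lattice $L$ embeds in $NLP(\circ)$.

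**Corollary 1.** Fix any KM operator for each finite alphabet. The finite lattices that embed in one of the lattices $NLP(\circ)$ are exactly the upper bounded ones. In particular, no nontrivial lattice identity holds in all the lattices $NLP(\circ)$.

## 5 Lower bounds for conservative revision

### 5.1 Keeping rules

**Definition 4 (Conservative operator).** A program $R$ *keeps* a rule $r$ if $R\subseteq_s\{r\}$. An operator $\star\in\mathcal C(\circ)$ is *conservative* if, for all $P,Q\in\mathcal C$ and $r\in P$, the program $P\star Q$ keeps $r$ whenever $P\star'Q$ keeps $r$ for some $\star'\in\mathcal C(\circ)$. It is *fact-conservative* if this holds whenever $r$ is a fact.

A conservative operator may drop any rule whose loss is forced by the postulates, by $\circ$ and by the class $\mathcal C$. The bravest operator is conservative by (1), so such operators always exist.

We study three problems. **In all of them, the input programs $P$ and $Q$ are normal.**

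- $\mathsf{MC}(\star)$: is a given pair $(X,Z)$ in $SE(P\star Q)$?
- $\mathsf{ASC}(\star)$: is a given interpretation $Z$ in $AS(P\star Q)$?
- $\mathsf{CRED}(\star)$: does a given atom belong to some answer set of $P\star Q$?

Our main result is the following.

**Proposition 5.** Let $g$ be an effective cost, let $\mathcal C$ be DLP or NLP, and let $\star\in\mathcal C(\circ_g)$ be conservative. Then:

1. $\mathsf{ASC}(\star)$ is $\Pi^p_2$-hard and $\mathsf{CRED}(\star)$ is $\Sigma^p_3$-hard;
2. if $\mathcal C$ is NLP, then $\mathsf{MC}(\star)$ is $\Sigma^p_2$-hard.

For $\star=\star_{\mathcal C}$ these problems are complete for the stated classes. For the conservative operator $\star_{GLP}$, all three problems are in $\Delta^p_2$, and in $\Theta^p_2$ when $\circ_g=\circ_{Dal}$.

The extra quantifier comes from (F). To establish that $Z$ is stable, one must exclude tied subsets of $Z$, and a tie asserts that no closer model of $P$ exists. Our reduction only creates ties by changing the same set of atoms in two interpretations, so no choice of weights removes them.

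The obstacle also persists if the revision is computed off-line. Call $\star$ *compactable* if, for all normal $P,Q$ over $\mathcal A$, some GLP $R$ over a superset of $\mathcal A$ satisfies
$$AS(P\star Q)=\{W\cap\mathcal A\mid W\in AS(R)\}$$
and has size bounded by a fixed polynomial in $|\mathcal A|+|P|+|Q|$. No algorithm for finding $R$ is required.

**Proposition 6.** Let $g$ be any cost. If a conservative operator in $DLP(\circ_g)$ or $NLP(\circ_g)$ is compactable, then $\Pi^p_2\subseteq\Sigma^p_2/\mathrm{poly}$. If $g$ is effective, then $\star_{GLP}$ is compactable, with $R$ normal.

The inclusion $\Pi^p_2\subseteq\Sigma^p_2/\mathrm{poly}$ would collapse the polynomial hierarchy (Yap 1983).

### 5.2 Keeping facts

Protecting all rules is a strong demand, since by (RA4) it protects every rule that $P$ strongly entails. For Dalal's operator, protecting facts is enough to raise the complexity, and it separates all three classes.

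**Proposition 7.** For every fact-conservative $\star\in\mathcal C(\circ_{Dal})$, the problem $\mathsf{CRED}(\star)$ is hard for the class shown below. In each case, it is complete for that class for some fact-conservative operator.

| $\mathcal C$ | GLP | NLP | DLP |
|---|---|---|---|
| complexity | $\Theta^p_2$ | $\Sigma^p_2$ | $\Sigma^p_3$ |

The optimal NLP operator has a simple description. Let $P$ be consistent and let $F$ be the set of atoms $f$ with $P\subseteq_s\{f\leftarrow\}$. Its selection is
$$H_P(Z)=\{X\subseteq Z\mid F\cap Z\subseteq X,\ \text{ or } d(Y,P)<d(Z,P)\text{ for some }Y\in[X,Z]\}.\tag{2}$$
For inconsistent $P$ it is $2^Z$.

### 5.3 Comparison with other existing works

Dalal's propositional operator has $\Theta^p_2$-complete model checking (Liberatore and Schaerf 2001), and its results have polynomial size when auxiliary atoms are allowed (Cadoli et al. 1999). Schwind and Inoue carry the first bound over to the skeptical and brave GLP operators, and more generally to selections computable in polynomial time. Proposition 5 shows that, unless the polynomial hierarchy collapses, this transfer reaches no conservative NLP extension of $\circ_{Dal}$.

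The operators of Delgrande, Schaub, Tompits and Woltran (2013) are designed for GLPs and are encoded within answer set programming itself. Proposition 6 conditionally excludes polynomial-size encodings of the operators considered here.

Creignou et al. (2014) force propositional revision into a fragment by closing each result under the operation that defines the fragment, which can violate postulates. Our closure acts on the selection, so all six postulates hold and the price is computational. Binnewies et al. (2018) preserve rules by selecting subsets of $P$, which makes revision sensitive to the syntax of $P$. We retain (RA4).

Some of our tools are borrowed. The $\Pi^p_2$-hardness of bounding a maximum of minimum distances goes back to McLoughlin (1984) on the covering radius. Our grids compute the dual of the tribes function of Ben-Or and Linial (1985). The use of advice in Proposition 6 follows Cadoli et al. (1999). The weight argument in Proposition 4 is the usual one for acyclic systems of implications.

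## 6 Conclusion

The Boolean lattices of GLP revision become distributive lattices for disjunctive programs and upper bounded lattices for normal programs, and these classes are exact in the sense of Propositions 3 and 4. For effective cost-based operators, a conservative revision that stays in either class has $\Sigma^p_3$-hard credulous reasoning.

The hypotheses cannot simply be dropped. The skeptical operator avoids the hardness by giving up conservativeness. One may also leave the cost-based family and break all ties among non-models by cardinality. Then $T_P(Z)=\{Z\}$, and the brave operator is available in all three classes. This changes the classical outcome, however, since it also minimizes atoms that $P$ does not mention. We leave open the analogue of Proposition 7 for other costs.

## Appendix: Proofs of Propositions

For a set $E$ of interpretations, let $K_E$ be a set of constraints whose classical models are $E$. Then $SE(K_E)=\{(X,Z)\mid X\subseteq Z\in E\}$. For $X\subseteq Z$, let $Q_{X,Z}$ be a normal program whose SE models are $(X,Z)$ and $(Z,Z)$. It exists by Theorem 1. We write $d(Y)$ for $d(Y,P)$.

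### Proof of Proposition 1

Let $\star\in\mathcal C(\circ)$. For $Z\not\models P$, put
$$H_P(Z)=\{X\mid(X,Z)\in SE(P\star K_{\{Z\}})\}.$$
This family contains $Z$, and by (RA4) it depends only on $SE(P)$.

Suppose that $P\cup Q$ is inconsistent and $Z\in\min(mod(Q),\le_P)$. Both $(P\star Q)\cup K_{\{Z\}}$ and $(P\star K_{\{Z\}})\cup Q$ have the SE model $(Z,Z)$. By (RA4)–(RA6), both are strongly equivalent to $P\star(Q\cup K_{\{Z\}})$. Comparing their SE models gives (1). Theorem 1, applied to $P\star K_{\{Y,Z\}}$ and to $P\star K_{\{Z\}}$, then gives (F) and (G) where they are required.

Conversely, let $H$ be a selection. Extend it to models $Z$ of $P$ by $H_P(Z)=\{X\mid(X,Z)\in SE(P)\}$. Models are tied only with models, so the required conditions among (F) and (G) still hold, by Theorem 1.

Use the right side of (1) to define $P\star Q$ for all $P,Q\in\mathcal C$. Minimal models of $Q$ are tied with each other, so by Theorem 1 this set belongs to a $\mathcal C$ program. Its classical models are $\min(mod(Q),\le_P)$, and (RA1), (RA3) and (RA4) are immediate. If $P\cup Q$ is consistent, the minimal models of $Q$ are the common models, which gives (RA2). If $(P\star Q)\cup R$ is consistent, then
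$$\min(mod(Q),\le_P)\cap mod(R)=\min(mod(Q\cup R),\le_P),$$
which gives (RA5) and (RA6). Revising by $K_{\{Z\}}$ recovers $H_P(Z)$, so the correspondence is bijective.

Shrinking the selection leaves the classical models unchanged and removes SE models, so it can only add answer sets. If instead $X\in H^2_P(Z)\setminus H^1_P(Z)$, then $Z$ is an answer set of $P\star_1Q_{X,Z}$ but not of $P\star_2Q_{X,Z}$. ∎

### Proof of Proposition 2

Consider the triples $(P,X,Z)$ with $X\subseteq Z\not\models P$, where $P$ is taken up to strong equivalence. A selection is a set of triples that contains every $(P,Z,Z)$ and is closed under the applicable implications
$$(P,X,Y)\Rightarrow(P,X,Z)\qquad\text{for }Y\subsetneq Z,\ Y\simeq_PZ,\tag{3}$$
$$(P,X,Z),\,(P,X',Z)\Rightarrow(P,X\cap X',Z)\qquad\text{for incomparable }X,X'.\tag{4}$$
The closed sets form a finite lattice $\Lambda$ under inclusion. By Proposition 1, $\mathcal C(\circ)$ is the dual of $\Lambda$.

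Every $\mathcal C$ selection contains $H^{\mathcal C}$, by (F) and (G). Also $H^{\mathcal C}$ is itself a selection, because $T_P(Y)\subseteq T_P(Z)$ whenever $Y\subseteq Z$ are tied. ∎

We record a consequence for DLP and NLP:
$$\text{if }X\in H^{\mathcal C}_P(Z)\text{ and }a\in Z\setminus X,\text{ then some }Y\in[X,Z-a]\text{ is tied with }Z.\tag{5}$$

### Proof of Proposition 3

The implications (3) have a single premise. Closed sets are therefore closed under union and intersection, and $\Lambda$ is distributive.

By Birkhoff's representation, $L$ is the lattice of down-sets of a finite poset $R$. Let $e$ be an atom of least cost, and identify the elements of $R$ with other atoms. Put $Z_r=\{r'\in R\mid r'\le r\}\cup\{e\}$. Let $P$ be a set of constraints whose non-models are exactly the sets $Z_r$.

Each $Z_r-e$ is a model, so all the $Z_r$ are tied at distance $g(\{e\})$. No triple $(P,\emptyset,Z_r)$ is mandatory, and no implication links these triples with any others. Among them, (3) says that the set of chosen indices $r$ is an up-set. Taking complements and reversing the order shows that $L$ is a direct factor of $DLP(\circ_g)$. ∎

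### Proof of Proposition 4

Give the triple $(P,X,Z)$ the weight $\omega=|Z\setminus X|$. In (3) and (4), the conclusion has greater weight than each premise. Hence, for every closed set $C$ and every triple $t$, the set
$$C\cup\{t\}\cup\{t'\mid\omega(t')>\omega(t)\}\tag{6}$$
is closed. Indeed, an implication whose premises lie in (6) either has all its premises in $C$, or has a premise of weight at least $\omega(t)$.

Each join-irreducible $p\in\Lambda$ is the closure of a single triple. Fix one such triple $t_p$. Suppose that $p\mathrel{\mathsf D}q$ with witness $x$, and let $C=q_*\vee x$. Then $t_p\notin C$ and $t_p\neq t_q$, whereas $t_p$ lies in $q\vee x$, which is the closure of $C\cup\{t_q\}$. By (6), $\omega(t_p)>\omega(t_q)$. So $\mathsf D$ has no cycle, $\Lambda$ is lower bounded, and $NLP(\circ)$ is upper bounded.

For the converse, Theorem 2 embeds the dual of $L$ in some $Sub(S)$. Identify $S$ with a proper subset of $\mathcal A$. The map $s\mapsto{\downarrow}s=\{s'\in S\mid s'\le s\}$ is injective and turns meets into intersections.

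The only non-model of $P=\{\bot\leftarrow a_1,\dots,a_n\}$ is $\mathcal A$, so (F) imposes nothing on $H_P$. Fix the skeptical selection for all programs not strongly equivalent to $P$. The choices
$$H_P(\mathcal A)=\{\mathcal A\}\cup\{{\downarrow}s\mid s\in S'\},\qquad S'\in Sub(S),$$
form an interval of $\Lambda$ isomorphic to $Sub(S)$. Dualizing gives the embedding. ∎

Corollary 1 follows from Theorem 2, whose third condition passes to sublattices.

### A lemma on conservative operators

**Lemma 1.** Let $\star\in\mathcal C(\circ)$ have the selection $H$, and let $X\subseteq Z\not\models P$. Suppose that $P$ contains a rule $f\leftarrow B$, where $B$ is a set of atoms, $B\subseteq X$ and $f\in Z\setminus X$. Suppose also that $\star$ is conservative, or that it is fact-conservative and $B=\emptyset$. Then $X\in H_P(Z)$ if and only if $X\in H^{\mathcal C}_P(Z)$.

*Proof.* We always have $H^{\mathcal C}_P(Z)\subseteq H_P(Z)$. If $X\notin H^{\mathcal C}_P(Z)$, then $(Z,Z)$ is the only SE model of $P\star_{\mathcal C}Q_{X,Z}$, so this program keeps the rule. Hence $P\star Q_{X,Z}$ keeps it too. Since $(X,Z)$ violates the rule, (1) gives $X\notin H_P(Z)$. ∎

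### Proof of Proposition 5

Let $\psi(\mathbf x,\mathbf y,\mathbf w)$ be a CNF formula. Call an assignment $\alpha$ to $\mathbf x$ *good* if $\forall\mathbf y\,\exists\mathbf w\,\psi(\alpha,\mathbf y,\mathbf w)$ holds. Deciding whether a good assignment exists is $\Sigma^p_3$-hard. For empty $\mathbf x$, deciding whether the empty assignment is good is $\Pi^p_2$-hard.

**The alphabet.** Let $V=\mathbf x\cup\mathbf y\cup\{z\}$, with $z$ a new variable. Let $s=2^\ell$ be the least power of two with $s\ge1+|\mathbf w|+(\ell+1)|V|$. It is polynomially bounded. Take the alphabet with $s+|V|s^2+|\mathbf x|+1$ atoms. Let $D$ be a cheapest set of $s$ atoms, and let $\delta=g(D)$. The only properties of $g$ that the correctness proof uses are:

> $(*)$ Every set of at least $s$ atoms costs at least $\delta$, and every proper subset of $D$ costs less than $\delta$.

Inside $D$, name an atom $u$ and the variables $\mathbf w$. Also name, for each $v\in V$, an atom $v'$ and $\ell$ *pointer* atoms. Outside $D$, name an atom $f$, an atom $\bar x$ for each $x\in\mathbf x$, and an $s\times s$ grid $G_v$ of atoms for each $v\in V$.

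An interpretation *reads* $v$ as $1$ if it meets every row of $G_v$, and as $0$ otherwise. If a grid is full or empty, at least $s$ atoms must be changed to alter its reading.

**The program $P$.** Consider three formulae.

- $\theta_1$ says that all atoms of $D$ are false.
- $\theta_2$ says that $u$ is true, that $f$ and all atoms of $D-u$ are false, and that every row of $G_z$ contains a true atom.
- $\theta_3$ is the conjunction of $\neg z'$, of $\psi(\mathbf x',\mathbf y',\mathbf w)$, and of the following for each $v\in V$. If $v'$ is true, then every row of $G_v$ contains a true atom. If $v'$ is false, then the row whose binary number is given by the pointer atoms of $v$ is entirely false.

A model of $\theta_3$ reads $z$ as $0$, and reads $(\mathbf x,\mathbf y)$ as a pair $(\alpha,\beta)$ for which $\psi(\alpha,\beta,\mathbf w)$ is satisfiable. Conversely, any interpretation with such a reading becomes a model of $\theta_3$ after changes inside $D-u$.

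Each $\theta_i$ has a CNF of polynomial size. By distribution, so does $\theta_1\vee\theta_2\vee\theta_3$. Let $P$ consist of the clauses of this CNF, written as constraints, together with the rule $f\leftarrow D$. No model of any $\theta_i$ contains all of $D$, so this rule does not affect the classical models.

**The program $Q$.** Fix an atom $a_x\in G_x$ for each $x\in\mathbf x$. The rules of $Q$ are:

- $a\leftarrow$ for $a\in D$, and $\bot\leftarrow{\sim}f$;
- $a\leftarrow f$ for $a\in G_v$ and $v\in\mathbf y\cup\{z\}$;
- $\bar x\leftarrow{\sim}a_x$, $\ a\leftarrow{\sim}\bar x$ and $\bot\leftarrow a,\bar x$, for $x\in\mathbf x$ and $a\in G_x$.

Put
$$X_\alpha=D\cup\bigcup_{\alpha(x)=1}G_x\cup\{\bar x\mid\alpha(x)=0\},\qquad Z_\alpha=X_\alpha\cup\{f\}\cup\bigcup_{v\in\mathbf y\cup\{z\}}G_v .$$
The classical models of $Q$ are the sets $Z_\alpha$. Moreover, $(X,Z_\alpha)\in SE(Q)$ if and only if $X=Z_\alpha$ or $X\in[X_\alpha,Z_\alpha-f]$.

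**Distances.** Let $Y\in[X_\alpha,Z_\alpha]$. Since $Y\setminus D\models\theta_1$, we have $d(Y)\le\delta$. We prove three claims, using $(*)$ in each.

*(a) If $G_z\cup\{f\}\subseteq Y$, then $d(Y)=\delta$.* A model of $\theta_1$ differs from $Y$ on $D$. A model of $\theta_2$ differs on $(D-u)+f$. A model of $\theta_3$ differs on a whole row of $G_z$. Each of these sets has $s$ atoms.

*(b) If $\alpha$ is good and $f\notin Y$, then $d(Y)<\delta$.* If $Y$ reads $z$ as $1$, removing $D-u$ gives a model of $\theta_2$. Otherwise, since $Y$ reads $\mathbf x$ as $\alpha$, changes inside $D-u$ give a model of $\theta_3$.

*(c) If $\psi(\alpha,\beta,\mathbf w)$ is unsatisfiable, then $Y_\beta=X_\alpha\cup\bigcup_{\beta(y)=1}G_y$ has distance $\delta$.* A model of $\theta_1$ differs from $Y_\beta$ on $D$. In $Y_\beta$ every grid is full or empty, and $G_z$ is empty. A model of $\theta_2$ or $\theta_3$ reads some variable differently from $Y_\beta$, so it differs on at least $s$ atoms.

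**Hardness.** By (a), every $Z_\alpha$ has distance $\delta>0$. So $P\cup Q$ is inconsistent, and every $Z_\alpha$ is minimal among the models of $Q$. Lemma 1, applied to the rule $f\leftarrow D$, shows that $H_P(Z_\alpha)$ and $H^{\mathcal C}_P(Z_\alpha)$ agree on $[X_\alpha,Z_\alpha-f]$.

If $\alpha$ is good, then (b) and (5) show that $H^{\mathcal C}_P(Z_\alpha)$ contains no member of this interval. If $\alpha$ is not good, then by (c) it contains some $Y_\beta$. Therefore
$$AS(P\star Q)=\{Z_\alpha\mid\alpha\text{ is good}\}.\tag{7}$$
Since $g$ is effective, the construction takes polynomial time. Every $Z_\alpha$ contains $f$, so item 1 follows.

Let $\mathcal C$ be NLP. If $\alpha$ is not good, then (a) and (c) give
$$X_\alpha=Y_\beta\cap(X_\alpha\cup G_z\cup\{f\})\in H^{NLP}_P(Z_\alpha).$$
So $(X_\alpha,Z_\alpha)\in SE(P\star Q)$ if and only if $\alpha$ is not good. This proves item 2.

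**Upper bounds.** One NP query decides whether $P\cup Q$ is consistent. If it is, the three problems concern the normal program $P\cup Q$ and lie in NP. Assume that it is not.

Binary search with an NP oracle computes any value $d(Y)$, and also the least distance $k$ of a model of $Q$. So ties and minimality are decidable in $\Delta^p_2$. Membership in $H^{NLP}_P(Z)$ is in $\Sigma^p_2$: for each $a\in Z\setminus X$, guess a member of $[X,Z-a]$ tied with $Z$. Membership in $H^{DLP}_P(Z)$ is a single tie test. By (1), $\mathsf{MC}(\star_{\mathcal C})$ is in $\Sigma^p_2$. It follows that $\mathsf{ASC}(\star_{\mathcal C})$ is in $\Pi^p_2$ and $\mathsf{CRED}(\star_{\mathcal C})$ is in $\Sigma^p_3$.

For $\star_{GLP}$, the SE models of the result are the pairs $(Z,Z)$ with $Z\models Q$ and $d(Z)=k$. Once $k$ and the consistency of $P$ are known, each problem takes one further NP query. For Dalal's operator, logarithmically many queries determine $k$. ∎

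### Proof of Proposition 6

Let $L\in\Pi^p_2$. By the Cook–Levin construction, for each length $m$ there is a CNF formula $\psi_m$ of polynomial size whose good assignments are exactly the words of $L$ of length $m$. Build $P$ and $Q$ from $\psi_m$ as above. They have polynomial size, and (7) does not require $g$ to be effective.

Take as advice a compact program $R$ for $P\star Q$, together with the naming of the atoms. Then $\alpha\in L$ if and only if $R$ has an answer set $W$ with $W\cap\mathcal A=Z_\alpha$. This is a $\Sigma^p_2$ condition: guess $W$ and check its stability in coNP.

For $\star_{GLP}$, take $R=P\cup Q$ if this program is consistent. Otherwise, let $R$ guess a model $Z$ of $Q$, using complementary atoms. If $P$ is consistent, let $R$ also guess a model $M$ of $P$ on fresh atoms and check that $g(Z\triangle M)=k$, with the least distance $k$ built in. This check is a circuit of polynomial size, which normal rules can evaluate. ∎

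### Proof of Proposition 7

For a set $\mathbf x$ of variables, let $\Gamma(\mathbf x)$ consist of the rules $x\leftarrow{\sim}\bar x$, $\bar x\leftarrow{\sim}x$ and $\bot\leftarrow x,\bar x$ for $x\in\mathbf x$. Let $\hat\alpha$ be the model of $\Gamma(\mathbf x)$ that encodes the assignment $\alpha$.

Proposition 5 gives the upper bounds for GLP and DLP. It remains to prove the three lower bounds and the upper bound for NLP.

**GLP, lower bound.** Deciding whether an atom is true in some minimum-cardinality model of a CNF formula $\varphi(\mathbf x)$ is $\Theta^p_2$-hard (Creignou et al. 2018). Let $P=\{\bot\leftarrow x\mid x\in\mathbf x\}$, and let $Q$ consist of $\Gamma(\mathbf x)$ and the clauses of $\varphi$. All SE models of $Q$ have the form $(Z,Z)$. So for every extension of $\circ_{Dal}$, the answer sets of $P\star Q$ encode the minimum-cardinality models of $\varphi$.

**NLP, lower bound.** Deciding $\exists\mathbf x\,\forall\mathbf y\,\neg\psi(\mathbf x,\mathbf y)$ for a CNF formula $\psi$ is $\Sigma^p_2$-hard.

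- Let $P$ consist of $f\leftarrow$, of $\bot\leftarrow u,e$, and of the clauses $\neg u\vee c$ for the clauses $c$ of $\psi$.
- Let $Q$ consist of $\Gamma(\mathbf x)$, $u\leftarrow$, $\bot\leftarrow{\sim}f$, $e\leftarrow f$, and $y\leftarrow f$ for $y\in\mathbf y$.

Put $X_\alpha=\hat\alpha+u$ and $Z_\alpha=X_\alpha\cup\mathbf y\cup\{e,f\}$. The SE models of $Q$ are the pairs $(X,Z_\alpha)$ with $X=Z_\alpha$ or $X\in[X_\alpha,Z_\alpha-f]$. Each $Z_\alpha$ has distance $1$.

A set $Y\in[X_\alpha,Z_\alpha-f]$ has distance $1$ exactly when $Y+f\models P$, that is, when $e\notin Y$ and $Y\models\psi$. By Lemma 1 and (5), $Z_\alpha$ is an answer set of $P\star Q$ if and only if $\psi(\alpha,\mathbf y)$ is unsatisfiable. The query atom is $f$.

**DLP, lower bound.** Take $\psi(\mathbf x,\mathbf y,\mathbf w)$ as in Proposition 5, and let $m=|\mathbf w|$.

- Let $P$ consist of $f\leftarrow$, $\bot\leftarrow e'$, $\bot\leftarrow u,e$, the clauses $\neg u\vee c$ for the clauses $c$ of $\psi$, and constraints saying that exactly one of $w,\bar w$ holds for each $w\in\mathbf w$.
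- Let $Q$ consist of $\Gamma(\mathbf x)$, the facts $u$, $w$ and $\bar w$ for $w\in\mathbf w$, the constraint $\bot\leftarrow{\sim}f$, the rules $e\leftarrow f$, $e'\leftarrow f$, $f\leftarrow e$, $f\leftarrow e'$, and $y\leftarrow f$ for $y\in\mathbf y$.

Put $X_\alpha=\hat\alpha\cup\{u\}\cup\mathbf w\cup\bar{\mathbf w}$ and $Z_\alpha=X_\alpha\cup\mathbf y\cup\{e,e',f\}$. The SE models of $Q$ are $(Z_\alpha,Z_\alpha)$ and the pairs $(X_\alpha\cup\beta,Z_\alpha)$ with $\beta\subseteq\mathbf y$.

To reach a model of $P$ from $Z_\alpha$, one must delete one atom of each pair $w,\bar w$, the atom $e'$, and one of $u,e$. Choosing $u$ suffices, so $d(Z_\alpha)=m+2$.

From $X_\alpha\cup\beta$, one must add $f$ and delete one atom of each pair. These $m+1$ changes can suffice exactly when $\psi(\alpha,\beta,\mathbf w)$ is satisfiable. Deleting $u$ as well always suffices. So $X_\alpha\cup\beta$ is tied with $Z_\alpha$ if and only if $\psi(\alpha,\beta,\mathbf w)$ is unsatisfiable.

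Since $H^{DLP}_P=T_P$, Lemma 1 gives (7) again. The query atom is $f$.

**NLP, upper bound.** For inconsistent $P$, all interpretations are tied, so the choice $2^Z$ equals $H^{NLP}_P(Z)$, and the result is $Q$. Assume that $P$ is consistent. Every model of $P$ contains $F$, so removing an atom of $F$ from an interpretation raises its distance by exactly $1$.

*Formula (2) defines a selection.* It contains $Z$ and depends only on $SE(P)$. The sets meeting its first condition are closed under intersection, and those meeting its second are closed under subsets. This gives (G).

For (F), let $Y\subseteq Z$ be tied and let $X\in H_P(Y)$. The second condition passes from $Y$ to $Z$. So does the first if $F\cap Z\subseteq Y$. Otherwise, take $f\in(F\cap Z)\setminus Y$. Then $Y+f$ lies in $[X,Z]$ and is closer to $P$ than $Z$ is.

*The operator is fact-conservative.* We first show that if $X\in H_P(Z)$ omits some $f\in F\cap Z$, then $X\in H^{NLP}_P(Z)$. Let $k=d(Z)$. By (2), some $Y\in[X,Z]$ has $d(Y)\le k-1$. Fix $a\in Z\setminus X$. The subcube $[X,Z-a]$ contains $Y-a$, whose distance is at most $k$. It also contains $Z\setminus\{a,f\}$, whose distance is at least $k$ because $d(Z-f)=k+1$.

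The subcube is connected by single changes, and each change alters the distance by at most $1$. So it contains some $Y_a$ with $d(Y_a)=k$. Then $X=\bigcap_aY_a\in H^{NLP}_P(Z)$, as claimed.

Now suppose that some NLP extension keeps a fact $f\leftarrow$ of $P$ when revising by $Q$. Then $\star_{NLP}$ keeps it too. By (RA2) we may assume that $P\cup Q$ is inconsistent. Let $(X,Z)$ be an SE model of the result given by (2). All extensions have the same classical models, so $f\in Z$. If $f\notin X$, the claim would put $(X,Z)$ in $SE(P\star_{NLP}Q)$, a contradiction. So the fact is kept.

*Complexity.* The case of consistent $P\cup Q$ is in NP. Otherwise, guess a model $Z$ of $Q$ containing the query atom. With an NP oracle, compute $F$ and $d(Z)$ and check that $Z$ is minimal. One more query asks for a set $X\subsetneq Z$ with $(X,Z)\in SE(Q)$ and $X\in H_P(Z)$. This is an NP question, since the second condition of (2) is witnessed by $Y\in[X,Z]$ and $M\models P$ with $|Y\triangle M|<d(Z)$. Accept if the answer is no. Hence $\mathsf{CRED}$ is in $\Sigma^p_2$. ∎
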